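# Universal Multiclass Online Learning with Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal online classification when the learner sees the instances up to time $\varphi(t)$ before predicting at time $t$. The extreme cases are ordinary online learning and the transductive model of Hanneke and Wang (2026). For every finite $\varphi$ and every concept class over an arbitrary label space, we show that the optimal number of mistakes has one of four explicit orders, and that trees decide which. The indifference property, which governs the transductive model, plays no role for any learner that reads finitely many instances before each prediction. For every $\varphi$, we show that bandit feedback either leaves the realizable rate unchanged or makes it linear, and we characterize the two cases. This answers a question of Hanneke and Wang. We also determine the optimal agnostic rates. With finite lookahead, agnostic and realizable learnability coincide. In the transductive model with uncountably many labels they differ, and a third kind of tree characterizes agnostic learnability for measurable classes.

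## 1. Introduction

An online learner (Littlestone, 1988) does not know which instances will come, and it does not know their labels. Ben-David, Kushilevitz and Mansour (1997) isolated the second difficulty by revealing all instances in advance. Hanneke and Wang (2026) recently found the universal rates of that model. Their learner receives an *infinite* sequence before its first prediction. This leaves open how much of the future a learner needs, and what remains of the theory when only a finite part can be read. We answer both questions.

**Transductive Online Learning.** The uniform mistake bound is constant, logarithmic or linear (Hanneke, Moran and Shafer, 2023; see also Chase et al., 2025). Hanneke, Raman, Shaeiri and Subedi (2024) extended this to unbounded label spaces, using the level-constrained branching and level-constrained Littlestone (LCL) dimensions. Uniform guarantees are also known when future instances are predicted (Raman and Tewari, 2024) or part of the data is previewed (Livni and Singla, 2026). Like Raman and Tewari, we restart a transductive learner on successive parts of the sequence.

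**Universal Learning.** In universal learning, constants may depend on the data sequence. Without lookahead, the number of mistakes is finite if there is no infinite Littlestone tree, and linear otherwise (Bousquet et al., 2021; Hanneke, Moran and Zhang, 2023). For a known instance sequence, Hanneke and Wang prove a trichotomy with rates $1$, $\log T$ and $T$. The dividing structures are the *indifferent* Littlestone tree and the *indifferent* LCL-Littlestone (LCLL) tree.

**Multiclass Learning.** Without lookahead, bandit feedback and full information are equivalent for universal learning (Hanneke, Shaeiri and Wang, 2025). Hanneke and Wang ask for a characterization under bandit feedback in the transductive model. They also note that their agnostic argument needs countably many labels.

Suppose that in round $t$ the learner sees $X_1,\dots,X_{\varphi(t)}$. Cut time into *windows*, each consisting of the rounds whose instances are visible when it begins. If $\ell_1,\ell_2,\dots$ are the window lengths up to time $T$, put
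$$N_\varphi(T)=\#\{j:\ell_j>0\},\qquad L_\varphi(T)=\sum_j\log_2(1+\ell_j),\qquad S_\varphi(T)=\sum_j\sqrt{\ell_j}.$$
Informally, our results are the following.

- For finite $\varphi$, the optimal mistake rate is $1$, $N_\varphi$, $L_\varphi$ or $T$. The dividing structures are the Littlestone tree, a new *branching tree*, and the LCLL tree, all without indifference.
- Bandit feedback makes the mistake rate linear if there is an infinite *fan tree* (an indifferent one when $\varphi\equiv\infty$). Otherwise it does not change the rate.
- For finite $\varphi$, the optimal regret is $\sqrt T$, $S_\varphi$ or $T$. For $\varphi\equiv\infty$ it is $\sqrt T$ or $T$, according to whether there is an infinite *extendable* LCLL tree.

The table gives the orders of growth in some cases.

| $\varphi(t)$ | $N_\varphi$ | $L_\varphi$ | $S_\varphi$ |
|---|---|---|---|
| $t$ | $T$ | $T$ | $T$ |
| $t+\lfloor t^\alpha\rfloor$, $0<\alpha<1$ | $T^{1-\alpha}$ | $T^{1-\alpha}\log T$ | $T^{1-\alpha/2}$ |
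| $2t$ | $\log T$ | $\log^2T$ | $\sqrt T$ |
| $t^2$ | $\log\log T$ | $\log T$ | $\sqrt T$ |
| $2^t$ | $\log^*T$ | $\log T$ | $\sqrt T$ |
| $\infty$ | $1$ | $\log T$ | $\sqrt T$ |

Thus the transductive model is not the limit of the finite models. Hanneke and Wang show that the plain LCLL tree does not characterize learnability in their model. We show that it does for learners that must stop reading before they predict, even if they choose adaptively how far to read.

All our upper bounds start from one lemma. If a tree of some type does not exist, then finitely many correct examples, together with a guess from a countable set, confine the data to a class of bounded dimension. The three kinds of trees correspond to three kinds of information that this guess may use.

**Organization of the paper.** Section 2 states the results and Section 3 gives examples. Sections 4, 5 and 6 treat the realizable, bandit and agnostic settings. Three proofs are deferred to the appendices.

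## 2. Preliminaries and Main Results

**Model Setting.** Let $\mathcal X,\mathcal Y$ and $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be nonempty. A set or sequence of examples $(x,y)$ is *realizable* if each finite part of it is consistent with some $h\in\mathcal H$. The lookahead $\varphi$ is either *finite*, meaning a nondecreasing map $\mathbb N\to\mathbb N$ with $\varphi(t)\ge t$, or it is $\varphi\equiv\infty$.

The adversary fixes sequences $\mathbb X=(X_t)$ and $\mathbb Y=(Y_t)$. In round $t$ the learner sees the instances up to $\varphi(t)$ and predicts $\hat Y_t$, possibly at random. It then receives $Y_t$ (full information, the default) or only $\mathbb I[\hat Y_t=Y_t]$ (bandit feedback). Since the data are deterministic, we do not require measurability in the data. Define
$$M(T)=\mathbb E\sum_{t\le T}\mathbb I[\hat Y_t\ne Y_t],\qquad \mathrm{Regret}(T)=M(T)-\sum_{t\le T}\mathbb I[Y^*_t\ne Y_t].$$
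In the realizable setting, $(\mathbb X,\mathbb Y)$ is realizable. In the agnostic setting, $\mathbb Y$ is arbitrary and $(\mathbb X,\mathbb Y^*)$ is realizable.

**Definition 2.1.** A rate $R$ is *achievable* if some learner has $M(T)=O(R(T))$ on every admissible sequence, with a constant that may depend on the sequence. It is *optimal* if, in addition, every learner has $\limsup_T M(T)/R(T)>0$ on some admissible sequence. Regret rates are defined in the same way.

The windows are $W_j=[s_j,s_{j+1})$, where $s_1=1$ and $s_{j+1}=\varphi(s_j)+1$. For $\varphi\equiv\infty$ the only window is $\mathbb N$. The functions $N_\varphi,L_\varphi,S_\varphi$ use $\ell_j=|W_j\cap[1,T]|$.

**Definition 2.2 (Blocks).** A *block* consists of instances $x_1,\dots,x_n$ and a finite nonempty set $B\subseteq\mathcal Y^n$ of *labelings*. We also regard a labeling $y$ as the set of examples $\{(x_i,y_i)\}_{i\le n}$. It *splits* at position $i$ if some $y'\in B$ agrees with $y$ before $i$ and differs from it at $i$. For $k\ge1$, the block is:

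- a *Littlestone block* of order $k$ if $n=1$ and $|B|=2$;
- a *fan* of order $k$ if $n=1$ and $|B|>k$;
- a *branching block* of order $k$ if every labeling splits at $k$ or more positions;
- an *LCL block* of order $k$ if $n\ge k$ and every labeling splits at every position.

In each of these four *types*, a block of order $k+1$ also has order $k$.

**Definition 2.3 (Trees).** In an *infinite tree* of a given type, each node at depth $k$ carries a block of order $k$ and has one child for each labeling. The root has depth $1$. The examples along every branch must be realizable. The tree is:

- *extendable* if the examples along every infinite branch extend to a realizable labeling of all instances in the tree;
- *indifferent* if there are concepts $h_v\in\mathcal H$, each consistent with the path to its node $v$, with the following property: whenever $w$ descends from $v$, the concepts $h_w$ and $h_v$ agree on the instances of all nodes before $v$ in breadth-first order.

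Indifference was introduced by Bousquet et al. (2023). Trees of LCL blocks are the LCLL trees of Hanneke and Wang, after deleting surplus instances and children. An LCLL tree is a branching tree, and branching trees and fan trees can be pruned to Littlestone trees. Every indifferent tree is extendable, since the concepts $h_v$ along a branch stabilize on each instance of the tree.

**Theorem 2.4.** *Let $\varphi$ be finite, and let $\mathcal Y$ and $\mathcal H$ be arbitrary. In the realizable setting:*

1. *If $\mathcal H$ has no infinite Littlestone tree, the rate $1$ is achievable.*
2. *If it has an infinite Littlestone tree but no infinite branching tree, the optimal rate is $N_\varphi$.*
3. *If it has an infinite branching tree but no infinite LCLL tree, the optimal rate is $L_\varphi$.*
4. *If it has an infinite LCLL tree, the optimal rate is $T$.*

Call a transductive learner *halting* if, on every realizable sequence, it almost surely reads only finitely many instances before each prediction. It may decide adaptively how many.

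**Theorem 2.5.** *For halting learners, the rates in cases 1, 3 and 4 of Theorem 2.4 are $1$, $\log T$ and $T$. In case 2, every nondecreasing unbounded rate is achievable, but the rate $1$ is not.*

**Theorem 2.6.** *Let $\mathcal Y$ be countable and $\varphi$ arbitrary. If $\mathcal H$ has an infinite fan tree (an indifferent one when $\varphi\equiv\infty$), the optimal realizable rate under bandit feedback is $T$. Otherwise it is the same as under full information.*

*In particular, the transductive bandit rate is:*

1. *$1$ if there is no infinite indifferent Littlestone tree;*
2. *$T$ if there is an infinite indifferent LCLL tree or an infinite indifferent fan tree;*
3. *$\log T$ otherwise.*

Call $\mathcal H$ *regular* if $\mathcal Y$ is Polish and, for every $\mathbb X$, the realizable label sequences form an analytic subset of $\mathcal Y^{\mathbb N}$. Every class over a countable label space is regular, because that set is closed. So is every class $\{h_\theta\}$ with $\theta$ in a Polish space and each $\theta\mapsto h_\theta(x)$ Borel, because the set is then a countable intersection of analytic sets.

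**Theorem 2.7.** *Let $|\mathcal H|\ge2$, and consider the agnostic setting.*

1. *For finite $\varphi$ and arbitrary $\mathcal Y$, the optimal rate is $\sqrt T$ if $\mathcal H$ has no infinite Littlestone tree, $T$ if it has an infinite LCLL tree, and $S_\varphi$ otherwise.*
2. *For $\varphi\equiv\infty$ and regular $\mathcal H$, the optimal rate is $T$ if $\mathcal H$ has an infinite extendable LCLL tree, and $\sqrt T$ otherwise.*

By concavity, if one of $N_\varphi,L_\varphi,S_\varphi$ is $o(T)$, then all three are. Hence realizable and agnostic learnability coincide for finite $\varphi$.

**Proposition 2.8.** *If $\mathcal Y$ is countable, an infinite extendable tree implies an infinite indifferent tree of the same type. If $\mathcal Y$ is finite, every infinite tree is extendable, and case 2 of Theorem 2.4 does not occur.*

The proof is in Appendix B. For countable $\mathcal Y$, Theorem 2.7 therefore agrees with the agnostic characterization of Hanneke and Wang, and its bound has no logarithmic factor. For finite $\mathcal Y$, lookahead $\lceil t^{1+\varepsilon}\rceil$ attains the transductive mistake rate for every class. Lookahead $2t$ attains the transductive regret rate, but turns $\log T$ mistakes into $\log^2T$.

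## 3. Examples

**Example 3.1 (The rate $N_\varphi$ occurs).** This follows the separation of the branching and Littlestone dimensions by Hanneke, Raman, Shaeiri and Subedi (2024). Let $\mathcal X=\{0,1\}^*$. For each finite string $u$, let $h_u(x)=u_{|x|+1}$ if $x$ is a proper prefix of $u$. Otherwise let $h_u(x)=\star_u$, a label used by no other concept.

This class has an infinite Littlestone tree. Suppose it realizes a branching block of order $3$. A labeling never splits after showing a star. So at the first splitting position $i$, all labels are bits and both bits occur. Let $j>i$ be the next position at which some labeling splits, say one with bit $0$ at $i$. All labelings with bit $0$ at $i$ split at $j$ and must split again later. Their labels at $j$ are therefore bits, and both occur. Hence $x_j$ extends $x_i0$. The labelings with bit $1$ at $i$ then show a star at $j$ and split at most twice, a contradiction.

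**Example 3.2 (Bandit feedback can prevent learning).** Let $\mathcal X$ be a tree whose nodes at depth $k$ have children numbered $1,\dots,k+1$. For a branch $b$, let $h_b(v)$ be the number of the child taken by $b$ if $v\in b$, and $0$ otherwise. This gives an infinite indifferent fan tree.

There is no LCL block of order $2$. Indeed, given a nonzero label of $x_1$, the label of $x_2$ can vary only if $x_2$ is in the subtree of that child, and then every other label of $x_1$ forces label $0$ at $x_2$. The transductive rate is thus $\log T$ with full information and $T$ with bandit feedback.

**Example 3.3 (Finitely many mistakes, but linear regret).** Take a tree in which each node at depth $k$ has $k$ instances of its own and children indexed by $\{0,1\}^k$. The labels are $0$, $1$ and the infinite branches. For a branch $b$, let $h_b$ give the instances on $b$ their bits, and give every other instance the label $b$. The class is regular, and the tree is an extendable LCLL tree. By Theorem 2.7, the transductive regret is linear.

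In the realizable transductive setting, finitely many mistakes suffice. Any label other than a bit identifies the concept, and there are three cases.

- If $\mathbb X$ meets two incomparable nodes, such a label eventually appears.
- If $\mathbb X$ meets finitely many nodes, memorize the labels.
- Otherwise $\mathbb X$ meets infinitely many nodes of a single branch $b$. Predict with $h_b$. After the first mistake, the next instance from a deeper node identifies the concept.

So this class has an extendable LCLL tree but no indifferent one. Example 3.1 of Hanneke and Wang has an LCLL tree but no indifferent one, and hence no extendable one by Proposition 2.8. The three kinds of trees are therefore distinct. Both classes are transductively learnable with finitely many mistakes, yet every halting learner makes linearly many.

## 4. Realizable Setting

### 4.1. Lower Bounds

Define $g(n)$ to be $1/2$ for Littlestone blocks, $\frac14\log_2(1+n)$ for branching blocks, and $n/2$ for LCL blocks and fans. All lower bounds for fans refer to bandit feedback.

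**Lemma 4.1.** *Fix a type and $n\ge1$. From every block of sufficiently large order, one can form a segment of $n$ of its instances, with repetitions allowed, that has the following property. For every randomized strategy that knows the segment, some labeling of the block causes at least $g(n)$ expected mistakes on it.*

*Proof.* Suppose every labeling splits at least $q$ times. View $B$ as a prefix tree. Along each path, keep two children at the first $q$ splitting vertices and one child everywhere else. This leaves $2^q$ labelings and $2^q-1$ splitting vertices. Keep, in order, the positions at which these vertices occur.

Choose one of the remaining labelings uniformly. At each of its $q$ splitting vertices, the label is uniform on two values given all earlier labels. The expected number of mistakes is therefore at least $q/2$. Take $q=1$ for Littlestone blocks and $q=\lfloor\log_2(1+n)\rfloor$ for branching blocks. For LCL blocks take $q=n$, so that the kept positions are the first $n$. If necessary, repeat the last instance to reach length $n$.

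For a fan with at least $2n$ labels, repeat its instance $n$ times. A run in which all feedback is negative names at most $n$ labels. So a uniformly chosen label is missed in every round with probability at least $1/2$. ∎

We call this a *hard segment*. In an infinite tree, every node has a descendant that supplies a hard segment of any prescribed length.

**Lemma 4.2.** *Let $\varphi$ be finite, and let $\mathcal H$ have an infinite tree of a given type. Every learner has a realizable sequence on which $M(T)\ge\frac12\sum_{j:\ell_j>0}g(\ell_j)$ for infinitely many $T$.*

*Proof.* For infinitely many $J$, the windows of one fixed parity contribute at least half of $\sum_{j\le J}g(|W_j|)$. Call these windows active. Move to a child of the root, and fill all other windows with one example $z_0$ from that edge.

Fill the active windows in order. For $W_j$, descend to a node that supplies a hard segment of length $|W_j|$, and place that segment in $W_j$. For $t\in W_j$ we have $\varphi(t)\le\varphi(s_{j+1})<s_{j+2}$. Hence every instance visible during $W_j$ has now been fixed. Choose the labeling given by Lemma 4.1 and move to the corresponding child. All examples lie on one branch, so the sequence is realizable. ∎

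Part (a) of the next lemma, and part (b) for LCLL trees, are due to Hanneke and Wang.

**Lemma 4.3.** *Let $\varphi\equiv\infty$. Against every learner:*

*(a) An infinite indifferent Littlestone tree forces $M(T)=\Omega(\log T)$.*

*(b) An infinite indifferent LCLL tree or fan tree forces $M(T)\ge T/3$ infinitely often.*

*(c) An infinite extendable LCLL tree forces $\mathrm{Regret}(T)\ge T/3$ infinitely often.*

*Proof.* For (a), list the instances in breadth-first order and walk down from the root. At node $v$, label all earlier rounds by $h_v$, and take an edge whose label is predicted with probability at most $1/2$. Indifference makes these assignments consistent, and $M(2^k-1)\ge k/2$.

For (b) and (c), put $n_1=1$ and $n_i=10\sum_{j<i}n_j$. Start with a first-in-first-out queue containing the root. At step $i$, remove a node and select a descendant $u_i$ that is deeper than $u_1,\dots,u_{i-1}$ and supplies a hard segment of length $n_i$. Append this segment to $\mathbb X$ and add the children of $u_i$ to the queue. This fixes $\mathbb X$.

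Now walk from $u_1$. On reaching $u_i$, fix the labels of all earlier rounds as follows. In (b), use $h_{u_i}$. In (c), keep the labels of visited segments and give all other rounds a fixed label $y_0$. Label segment $i$ by Lemma 4.1, and move to the node selected for the corresponding child.

In (b), indifference ensures that no assigned label changes, and every prefix is consistent with a concept. In (c), let $\mathbb Y^*$ be a realizable extension of the branch. At the end of a visited segment we have $T\le1.1n_i$ and $M(T)\ge n_i/2$. In (c), $\mathbb Y^*$ has made at most $n_i/10$ mistakes by then. Both claims follow. ∎

### 4.2. From Trees to Classes of Bounded Dimension

A *partial class* $V$ is a family of finite sets of examples that is closed under subsets. It *contains* a block if it contains all its labelings. It *covers* a set $E$ of examples if it contains every finite subset of $E$.

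**Lemma 4.4.** *Fix a type. In each case below there are partial classes $V(\sigma,k)$, where $V(\sigma,k)$ contains no block of order $k$, with the stated property.*

*(a) Suppose $\mathcal H$ has no infinite tree. Every realizable set $E$ is covered by $V(\sigma,k)$ for some finite $\sigma\subseteq E$ and some $k$.*

*(b) Suppose $\mathcal H$ has no infinite indifferent tree, and fix $\mathbb X$. The examples of every realizable $(\mathbb X,\mathbb Y)$ are covered by $V(\sigma,k)$ for some prefix $\sigma$ of $(\mathbb X,\mathbb Y)$ and some $k$.*

*(c) Suppose $\mathcal H$ is regular and has no infinite extendable tree, and fix $\mathbb X$. Every subset $E$ of the examples of a realizable $(\mathbb X,\mathbb Y^*)$ is covered by $V((e,\eta),k)$ for some finite $e\subseteq E$, some finite string $\eta$ of natural numbers, and some $k$.*

The proof is in Appendix A. It applies to any type in which blocks of order $k+1$ also have order $k$.

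### 4.3. Learning within a Window

We count shattered sets, as do Alon, Hanneke, Holzman and Moran (2021) and Hanneke and Wang. We add a parameter $p\in(0,1]$ that trades updates for mistakes.

Let $V$ contain no LCL block of order $k$, and fix instances $x_1,\dots,x_n$. Let $K$ be a finite set of examples. A nonempty set $A\subseteq[n]$ is *shattered given $K$* if its instances, in order, carry an LCL block with $y\cup K\in V$ for every labeling $y$. The empty set is shattered given $K$ if $K\in V$. Define
$$\Phi_t(K)=\sum_{A\subseteq[t,n]\text{ shattered given }K}p^{|A|}.$$
In round $t$, call a label $y$ *heavy* if $\Phi_{t+1}(K\cup\{(x_t,y)\})>\frac34\Phi_{t+1}(K)$.

For $J\subseteq[n]$, the *expert* $(p,J)$ starts with $K=\emptyset$. It predicts a heavy label if there is one, and an arbitrary label otherwise, using a fixed rule for all choices. After round $t$, it adds the observed example $(x_t,y_t)$ to $K$ exactly when $t\in J$.

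**Lemma 4.5.** *Let $\Lambda\ge k\ln(1+pn)$. Fix labels $y_1,\dots,y_n$ and a set $C\subseteq[n]$ with $\{(x_t,y_t):t\in C\}\in V$. Let $R$ contain each round independently with probability $p$. Build $J$ in time order, including $t$ when $t\in C\cap R$ and $y_t$ is not heavy. Then $|J|\le4\Lambda$, and the expert $(p,J)$ makes at most $7\Lambda/p$ expected mistakes on $C$.*

*Proof.* Shattered sets have fewer than $k$ elements, so $\Phi_1(\emptyset)\le(1+pn)^k\le e^\Lambda$. The potential does not increase when $t$ or $K$ grows. It stays at least $1$, because $K\in V$ throughout. Each round of $J$ multiplies it by at most $3/4$. Hence $|J|\le\Lambda/\ln(4/3)\le4\Lambda$.

Whether $y_t$ is heavy depends only on $R\cap[1,t)$. The expected number of rounds in $C$ whose label is not heavy is therefore $\mathbb E|J|/p\le4\Lambda/p$.

At any other mistake in $C$, two distinct labels $y,y'$ are heavy. The sets $A\subseteq[t+1,n]$ that are shattered given both $K\cup\{(x_t,y)\}$ and $K\cup\{(x_t,y')\}$ have total weight at least $\frac12\Phi_{t+1}(K)$. For each of them, $\{t\}\cup A$ is shattered given $K$. Thus
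$$\Phi_t(K)\ge(1+p/2)\,\Phi_{t+1}(K).$$
This happens at most $\Lambda/\ln(1+p/2)\le3\Lambda/p$ times. ∎

For a finite or infinite interval $W$ of rounds whose instances are known, let $F(V,W)$ be the set of label sequences on $W$ whose examples are covered by $V$. The branching case of the next lemma is the algorithm of Hanneke, Raman, Shaeiri and Subedi (2024).

**Lemma 4.6.** *Let $V$ contain no block of order $k$ of a given type. There is a deterministic rule that makes at most $m(t)$ mistakes on the first $t$ labels of any member of $F(V,W)$. Here $m(t)$ is $0$ for Littlestone blocks, $k-1$ for branching blocks, and $O(k\log(1+t))$ for LCL blocks.*

*Proof.* In the Littlestone case, each instance has at most one possible label.

In the branching case, let $u$ be a prefix of a member of $F(V,W)$. Let $b(u)<k$ be the largest order of a branching block formed by continuations of $u$ of a common finite length, or $0$ if there is none. Every feasible next label $y$ has $b(uy)\le b(u)$. Two distinct labels cannot both attain equality, since their continuations could be extended to a common length and joined into a block of order $b(u)+1$. Predict a feasible label maximizing $b(uy)$. Each mistake then lowers $b$.

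In the LCL case, take $p=1$ in Lemma 4.5, with $C$ the set of all rounds so far. The set $J$ can now be computed online, and there are at most $7k\ln(1+n)$ mistakes. Restart on consecutive pieces of lengths $2^{2^i}$, $i\ge0$. The bounds for the pieces begun by time $t$ sum to $O(k\log(1+t))$. ∎

### 4.4. The Four Rates

*Proof of Theorem 2.4.* Lemma 4.2 gives the lower bounds. For the upper bounds in cases 1, 2 and 3, apply Lemma 4.4(a) to Littlestone, branching and LCL blocks respectively.

A *guess* is a pair $(I,k)$ with $I\subset\mathbb N$ finite. It names the partial class $V=V(\{(X_t,Y_t):t\in I\},k)$. The learner goes through the countably many guesses in a fixed order, and treats each as follows.

1. Predict arbitrarily until round $\max I$ has passed.
2. Run the rule of Lemma 4.6 on the rest of the current window, and then afresh on each later window.
3. As soon as no member of $F(V,W)$ agrees with the feedback on the current interval $W$, drop the guess. Start the next guess in the following round.

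Some guess covers all the examples and can never be dropped. So from some round on, the learner uses a single guess. The earlier rounds cost a constant, and each later nonempty window costs at most $m(\ell_j)$. This gives the rates $1$, $N_\varphi$ and $L_\varphi$. ∎

This learner need not know $\varphi$ in advance. With Lemma 4.4(b) in place of (a), it also attains the transductive upper bounds of Hanneke and Wang.

*Proof of Theorem 2.5.* A learner with finite lookahead is halting. For $\varphi(t)=t^2$ we have $L_\varphi=O(\log T)$. Given a nondecreasing unbounded rate $r$, choose $\varphi$ with $r(\varphi(t))\ge t$. Then $N_\varphi(T)\le r(T)+1$. This proves the upper bounds.

For the lower bounds, choose $z_0$ as in Lemma 4.2 and work in stages. Suppose the first $t_0$ examples are fixed. Descend in the tree and append a hard segment of length $n>t_0$, followed by $z_0$ forever. The instance sequence is the same for all labelings of the block. So some labeling causes at least $g(n)$ expected mistakes on the segment.

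On this realizable sequence the learner halts. Choose $t_1\ge t_0+n$ such that it reads beyond $t_1$ during the first $t_0+n$ rounds with probability at most $1/(8n)$. Fix the first $t_1$ examples and move to the chosen child. Whatever follows, the segment costs at least $g(n)-1/8\ge g(n)/2$ expected mistakes, and it ends before time $2n$. Repeating this gives unboundedly many mistakes for Littlestone trees. It gives $\Omega(\log T)$ mistakes for branching trees and $\Omega(T)$ for LCLL trees, for infinitely many $T$. ∎

**Remark 4.7 (Regression).** Let $\mathcal Y=[0,1]$ with the absolute loss, and suppose $N_\varphi(T)=o(T)$. Define $\gamma$-LCLL trees by requiring the two labels in each split to be at least $\gamma$ apart. Then sublinear loss on all realizable sequences is achievable if and only if there is no infinite $\gamma$-LCLL tree for any $\gamma>0$ (no indifferent one when $\varphi\equiv\infty$).

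Indeed, the lower bound constructions apply with $g(n)=\gamma n/2$. Conversely, Lemma 4.5 holds with the same proof when "mistake" means an error of at least $\gamma$. For each $\gamma=1/i$, the learner above then has loss at most $\gamma T+O(L_\varphi(T))$. Combining these learners by inequality (1) below gives loss $o(T)$.

## 5. Bandit Feedback

The next lemma uses the weighting idea of Auer and Long (1999).

**Lemma 5.1.** *In Lemma 4.6, suppose that $V$ also contains no fan of order $k$. Then some bandit rule makes at most $2k\ln(2k^2)\,m(t)$ mistakes in the first $t$ rounds, as long as a member of $F(V,W)$ agrees with the feedback.*

*Proof.* Each instance has at most $k$ labels in $V$, and we may assume that the full-information rule predicts one of them. Put $\alpha=1/(2k^2)$. Maintain all prefixes of members of $F(V,W)$ that agree with the feedback. Give a prefix weight $\alpha^i$ if the rule makes $i$ mistakes on it. Each prefix votes for the rule's next prediction. Predict a label of largest total weight, which is at least a $1/k$ fraction of the whole.

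After a correct prediction, each prefix has at most one surviving extension, so the total weight does not increase. After a mistake, the surviving extensions of a prefix of weight $a$ have total weight at most $(1+k\alpha)a$. If the prefix voted for the prediction, they have total weight at most $k\alpha a$. So the total weight is multiplied by at most $1-1/k+k\alpha=1-1/(2k)$. It starts at $1$ and is at least $\alpha^{m(t)}$ after round $t$. ∎

*Proof of Theorem 2.6.* Lemmas 4.2 and 4.3 give the lower bounds, since full-information lower bounds also hold under bandit feedback.

Suppose there is no fan tree of the relevant kind. Apply Lemma 4.4 both to fans and to the type used for the full-information upper bound. Use part (a) for finite $\varphi$ and part (b) for $\varphi\equiv\infty$. The intersection of the two covering classes still covers the examples, and for some $k$ it contains no block of order $k$ of either type.

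A guess now specifies two finite sets of rounds, labels for those rounds, and two orders. There are countably many guesses, because $\mathcal Y$ is countable. Run the learner of Section 4.4 on the intersections that they name, with Lemma 5.1 in place of Lemma 4.6. ∎

Some countability assumption is necessary. If a single instance has uncountably many possible labels, repeat it forever. A run with only negative feedback names at most countably many labels with positive probability, so some label is almost surely never found.

## 6. Agnostic Setting

We use the following bound of Hutter and Poland (2005). Given countably many experts with losses in $[0,1]$ and positive weights $\pi_i$ summing to at most $1$, there is a randomized strategy whose expected regret to each expert $i$, at every time $T$, is at most
$$\sqrt T\,\bigl(\ln(1/\pi_i)+2\bigr).\tag{1}$$
We also need a regret bound within one window. Its proof is in Appendix C.

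**Lemma 6.1.** *Let $V$ contain no LCL block of order $k$, and let $x_1,x_2,\dots$ be a known finite or infinite sequence. There is a randomized strategy with the following property. For all labels, all $t$, and all $C\subseteq[t]$ with $\{(x_s,y_s):s\in C\}\in V$, its expected number of correct predictions in the first $t$ rounds is at least $|C|-O(k\sqrt t)$.*

*Proof of Theorem 2.7.* **Upper bounds.** Let $E=\{(X_t,Y_t):Y_t=Y_t^*\}$. For finite $\varphi$, apply Lemma 4.4(a) and use guesses $(I,k)$. For $\varphi\equiv\infty$, apply Lemma 4.4(c) and use guesses $(I,\eta,k)$. After round $\max I$, a guess names a partial class $V$ through the examples *observed* in the rounds of $I$. There are countably many guesses even when $\mathcal Y$ is uncountable, and one of them covers $E$.

Make each guess an expert. For Littlestone blocks, it predicts the only label that $V$ allows at $X_t$, if there is one. A covering guess then has regret at most $\max I$. For LCL blocks, it runs Lemma 6.1 on the rest of the current window and on each later window. Taking $C$ to be the rounds with $Y_t=Y_t^*$ shows that a covering guess has regret at most $\max I+O(kS_\varphi(T))$. Combine the experts by (1). The bounds follow because $S_\varphi(T)\ge\sqrt T$, with equality when $\varphi\equiv\infty$.

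**Lower bounds.** The linear bounds come from Lemma 4.2, with $\mathbb Y^*=\mathbb Y$, and from Lemma 4.3(c).

For the others, repeat one instance $n$ times and draw its labels uniformly from two values. Every strategy makes at least $n/2$ expected mistakes. By Khintchine's inequality, the majority label makes at most $n/2-\sqrt{n/8}$. So for every strategy, some label string causes regret at least $\sqrt{n/8}$ against its majority label.

Given an infinite Littlestone tree and finite $\varphi$, use such a string in each active window of Lemma 4.2. Let $\mathbb Y^*$ equal the majority label there, and descend along that label. In the other windows, both label sequences follow $z_0$, so those windows contribute nonnegative regret. This gives regret at least $S_\varphi(T)/(2\sqrt8)$ infinitely often.

Finally, let two concepts differ at $x$, and let $X_t=x$ for all $t$. Use such strings on consecutive segments, choosing each length $n$ so that the preceding rounds number at most $\sqrt n/10$. One of the two labels is the majority in infinitely many segments. Taking it as $\mathbb Y^*$ gives regret $\Omega(\sqrt T)$ infinitely often, for every $\varphi$. ∎

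## 7. Conclusion and Future Directions

With finite lookahead, the two uncertainties of online learning have separate roles. Uncertainty about instances determines the windows. The concept class determines the eventual cost of a window of length $\ell$, which has order $0$, $1$, $\log\ell$ or $\ell$. Indifference matters only when the learner has the whole infinite sequence. If in addition labels may be corrupted, it is replaced by extendability.

Two questions remain open.

- What are the optimal rates when bandit feedback and agnostic labels are combined, and for agnostic regression?
- What replaces $L_\varphi$ and $S_\varphi$ when instances are announced out of order?

## A. Gale-Stewart Games: Proof of Lemma 4.4

We use ordinal ranks of game positions, as in Bousquet et al. (2021). Choosing a position of least rank is a form of the locking argument of Blum and Blum (1975). Part (b) is a version of the interval game of Hanneke and Wang. Part (c) uses the classical unfolding of games (Kechris, 1995, §21).

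In each case we define *states* $\sigma$, an extension relation $\prec$, and a finite set $e(\sigma)$ of examples.

- **(a)** States are finite realizable sets, $\prec$ is inclusion, and $e(\sigma)=\sigma$.
- **(b)** States are realizable labeled prefixes of $\mathbb X$, $\prec$ is proper extension, and $e(\sigma)$ is the set of examples in $\sigma$.
- **(c)** By regularity, there is a continuous map $f$ from $\mathbb N^{\mathbb N}$ onto the realizable label sequences of $\mathbb X$. A state is a pair $\sigma=(e,\eta)$, with $e$ and $\eta$ finite, such that $e\subseteq\{(X_t,f(\omega)_t):t\in\mathbb N\}$ for some $\omega$ extending $\eta$. Put $e(\sigma)=e$. Let $(e,\eta)\prec(e',\eta')$ if $e\subseteq e'$ and $\eta'$ properly extends $\eta$.

Write $\sigma_0$ for the empty state. At position $(\sigma,k)$, the adversary offers a block of order $k$ and the learner picks a labeling $y$. The adversary must then move to a position $(\tau,k+1)$ with $\sigma\prec\tau$ and $y\subseteq e(\tau)$. Call such a position a *reply* to $y$.

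Define ranks by transfinite recursion. A position has rank at most $\beta$ if every offered block has a labeling all of whose replies have rank less than $\beta$. Let $\rho(\sigma,k)$ be the least such ordinal, or $\infty$ if there is none. At a position of rank $\infty$, some block has a reply of rank $\infty$ to each labeling. Otherwise, an ordinal exceeding all ordinal ranks would bound the rank of that position.

**The initial position has ordinal rank.** Suppose that $\rho(\sigma_0,1)=\infty$. Choosing such blocks and replies recursively gives an infinite tree. This contradicts the hypothesis in (a).

In (b), build the tree in breadth-first order. Before choosing the block at a node $v$, follow replies of rank $\infty$ until the state contains every instance of the earlier nodes. This is possible because those instances occur in $\mathbb X$ and each reply lengthens the prefix. It only increases the order of the block at $v$. Let $h_v$ be a concept consistent with the resulting state. The states of all descendants extend this state, so the tree is indifferent, a contradiction.

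In (c), the strings $\eta$ along a branch converge to some $\omega$. Let $(X_t,y)$ be an example on that branch. By the definition of states, there are $\omega_i\to\omega$ with $f(\omega_i)_t=y$. Here we use that realizable sequences give equal labels to equal instances. Continuity gives $f(\omega)_t=y$. So $f(\omega)$ extends the branch to all of $\mathbb X$, which contains every instance of the tree. The tree is extendable, a contradiction.

**The partial classes.** If $\sigma$ is a state and $\rho(\sigma,k)<\infty$, let $V(\sigma,k)$ consist of all subsets of the sets $e(\tau)$ with
$$\sigma\prec\tau\quad\text{and}\quad\rho(\tau,k+1)\ge\rho(\sigma,k).$$
In all other cases let $V(\sigma,k)=\emptyset$. By the definition of rank, $V(\sigma,k)$ contains no block of order $k$.

Let $E$ be the set to be covered, and define a set $D$ of states as follows. In (a), take the finite subsets of $E$. In (b), take the prefixes of $(\mathbb X,\mathbb Y)$. In (c), fix $\omega$ with $f(\omega)=\mathbb Y^*$, and take the pairs $(e,\eta)$ with $e\subseteq E$ finite and $\eta$ a prefix of $\omega$.

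Choose $(\sigma,k)\in D\times\mathbb N$ of least rank. This rank is an ordinal, since $\sigma_0\in D$. Every finite $E'\subseteq E$ lies in $e(\tau)$ for some $\tau\in D$ with $\sigma\prec\tau$. By minimality, $\rho(\tau,k+1)\ge\rho(\sigma,k)$. Hence $E'\in V(\sigma,k)$. ∎

## B. Proof of Proposition 2.8

Let $\mathcal Y$ be countable, and let $\mathbb X$ list the instances of an infinite extendable tree. Suppose there is no indifferent tree of that type. Lemma 4.4(b) gives countably many partial classes such that each branch is covered by one of them. The branches covered by a given partial class form a closed subset of the compact space of branches. By the Baire category theorem, some $V(\sigma,k)$ covers all branches through some node. It then contains a block of order $k$, a contradiction.

Now let $\mathcal Y$ be finite. Given a branch of an infinite tree, take concepts consistent with longer and longer parts of it. A subsequence converges pointwise on the countably many instances of the tree. Its limit is a realizable extension of the branch, so the tree is extendable.

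An infinite Littlestone tree can therefore be taken to be indifferent. Starting at a node $v$, list the instances in the first $q$ levels of its subtree in breadth-first order. Label them by $h_w$ for each of the $2^q$ nodes $w$ just below those levels. Two such concepts whose paths part at a node $u$ agree before $u$ and differ at $u$. So this is a branching block of order $q$. The concepts of all descendants of $w$ agree with $h_w$ on the block. Continuing from each $w$ with $q+1$ gives an infinite branching tree. ∎

## C. Agnostic Setting: Proof of Lemma 6.1

Experts that update on observed labels were used by Hanneke, Moran, Raman, Subedi and Tewari (2023). We chain over random subsamples, following the idea of Alon, Ben-Eliezer et al. (2021), and use the minimax method of Abernethy et al. (2009). Ashkezari and Ben-David (2026) use a finite-expert minimax reduction for the corresponding problem without lookahead.

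Let $\mathcal E_0,\dots,\mathcal E_m$ be finite nonempty sets of experts, receiving arbitrary rewards $r_t(e)\in\{0,1\}$ over $n$ rounds. Let $\mathcal E_{-1}=\{e_{-1}\}$, where $e_{-1}$ always has reward $0$. Write $r(e)=\sum_tr_t(e)$ and $d(e,e')=\sum_t|r_t(e)-r_t(e')|$.

**Lemma C.1.** *Let $\lambda_0,\dots,\lambda_m\in(0,1/2]$. There is a randomized online choice of experts whose expected total reward is at least*
$$r(e_q)-\sum_{j=0}^q\lambda_j\,d(e_j,e_{j-1})-\sum_{j=0}^m\frac{\ln(2|\mathcal E_j||\mathcal E_{j-1}|)}{\lambda_j}\tag{2}$$
*for every reward sequence, every $0\le q\le m$, and all $e_0\in\mathcal E_0,\dots,e_q\in\mathcal E_q$. The same holds for the rewards up to any earlier time.*

*Proof.* Consider the finite game whose payoff is the maximum of (2) minus the learner's reward. By the minimax theorem, it suffices to make the expected payoff nonpositive against each distribution on reward sequences. Let $\mu_t(e)$ be the conditional mean of $r_t(e)$ given the past, and follow an expert that maximizes it.

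For $(e,e')\in\mathcal E_j\times\mathcal E_{j-1}$, put $\delta_t=r_t(e)-r_t(e')$ and
$$Z(e,e')=\sum_t\bigl(\delta_t-\mathbb E_{t-1}\delta_t\bigr)-\lambda_j\,d(e,e').$$
Since $\exp(u-u^2)\le1+u$ for $u\ge-1/2$, we have
$$\mathbb E_{t-1}\exp(\lambda_j\delta_t-\lambda_j^2\delta_t^2)\le\exp(\lambda_j\mathbb E_{t-1}\delta_t).$$
Hence $\mathbb E\exp(\lambda_jZ(e,e'))\le1$. Let $\Delta_j$ be the maximum of $0$ and all $Z(e,e')$ at level $j$. Jensen's inequality gives $\mathbb E\Delta_j\le\ln(2|\mathcal E_j||\mathcal E_{j-1}|)/\lambda_j$. Telescoping along any chain gives
$$r(e_q)-\sum_{j\le q}\lambda_jd(e_j,e_{j-1})\le\sum_t\max_e\mu_t(e)+\sum_{j\le m}\Delta_j.$$
The first sum on the right has the same expectation as the learner's reward, which proves the bound. For an earlier time, replace all later rewards by $0$. ∎

*Proof of Lemma 6.1.* First consider a piece of at most $2^m$ rounds. For $0\le j\le m$, put
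$$p_j=2^{j-m},\qquad\Lambda_j=k(j+1),\qquad\lambda_j=\tfrac12\sqrt{p_j}.$$
Draw a random set $R_j$ containing each round independently with probability $p_j$. Let $\mathcal E_j$ consist of the experts $(p_j,J)$ of Section 4.3 with $J\subseteq R_j$ and $|J|\le4\Lambda_j$. Then $|\mathcal E_j|\le(1+|R_j|)^{4\Lambda_j}$, so Jensen's inequality gives $\mathbb E\ln|\mathcal E_j|\le4k(j+1)^2$. Run the strategy of Lemma C.1, with reward $1$ for a correct prediction.

Fix the labels, a time $t$, and $C\subseteq[t]$ as in the statement. Let $e_j\in\mathcal E_j$ be the expert given by Lemma 4.5. Let $a_j$ count its mistakes on $C$, and let $b_j$ count its correct predictions on $[t]\setminus C$. Put $a_{-1}=|C|\le2^m$ and $b_{-1}=0$. For $j\ge0$ we have
$$\mathbb Ea_j\le7k(j+1)2^{m-j},\qquad r(e_j)=|C|-a_j+b_j,$$
$$d(e_j,e_{j-1})\le a_j+b_j+a_{j-1}+b_{j-1}.$$

Let $q$ be the first $j\ge0$ with $b_j\ge2a_j$, or $q=m$ if there is none. Since $b_j\le2a_j$ for $j<q$,
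$$\sum_{j\le q}\lambda_jd(e_j,e_{j-1})\le\frac{b_q}2+3\sum_{j=0}^m\lambda_j(a_j+a_{j-1}).$$
In both cases for $q$, we also have $r(e_q)-b_q/2\ge|C|-a_m$. Substitute these bounds in (2) and average over the sets $R_j$. The expected reward falls short of $|C|$ by at most
$$7k(m+1)+O\Bigl(k\,2^{m/2}\sum_{j\ge0}(j+1)^22^{-j/2}\Bigr)=O\bigl(k\,2^{m/2}\bigr).$$

Finally, restart on consecutive pieces of lengths $1,2,4,\dots$. The class $V$ is closed under subsets, so the bound applies to the part of $C$ in each piece. The shortfalls of the pieces begun by time $t$ sum to $O(k\sqrt t)$. ∎
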